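# Parity Requires Input-Dependent Phases in Hybrid SSMs, Even in Exact Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Khavari et al. (2025) proved that a finite-precision stack of S4D and non-negative Mamba layers errs on some instance of parity. Their proof assumes diagonal transitions and rational rotation angles. We show that the accuracy of such stacks on random inputs tends to $1/2$, even in exact real arithmetic and even when weights and positional encodings are chosen separately for each length. The input-independent layers may be dense and time-varying, with unbounded state size. The input-dependent layers may be triangular and have complex eigenvalues, provided the phases of those eigenvalues do not depend on the input. The nonlinearities need only be definable in an o-minimal structure, as the standard ones are. We also determine the regular languages these hybrids recognize: exactly those in $\mathsf{AC}^0$. When the input may rotate the phases by $m$-th roots of unity, we give the exact class for every $m$. In particular, S4D combined with signed Mamba cannot count ones modulo 3. Counterexamples show that triangularity cannot be dropped.

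## 1. Introduction

A state space model (SSM) can solve parity with one coordinate, by multiplying it by $-1$ whenever it reads a one. Two standard layers each lack one ingredient of this solution. S4D has negative and complex eigenvalues, but its transitions ignore the input. Mamba has input-dependent transitions, but its eigenvalues are non-negative. Khavari et al. (2025) showed that stacking the two does not help at finite precision. They left open the cases of non-diagonal recurrences and of complex recurrences on harder tasks.

Their argument feeds the model a periodic word whose period is a multiple of the order of every S4D rotation. Once per period the rounded state then returns to the same value, while the parity keeps changing. This does not say whether the obstacle is the architecture or the arithmetic. An irrational rotation has no period, and an exact state may never repeat. One real coordinate can store the entire input, and later layers can process it with the help of an aperiodic clock. Lower bounds for $\mathsf{AC}^0$ do not apply either, since exact SSMs compute majority.

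We show that the obstacle is architectural. The regular languages a hybrid can recognize are determined by the *input-dependent part of the phases* of its eigenvalues. Our contributions are:

1. We prove that hybrids of arbitrary input-independent linear layers and triangular layers with input-independent phases are asymptotically no better than guessing on parity. The bound holds in exact arithmetic and uniformly over all parameters. It extends to other finite groups and to phases controlled by roots of unity (Theorem 4.5).
2. We characterize the regular languages recognized at each level of phase control. Exact arithmetic, length-dependent weights, positional encodings and unbounded input-independent state add no regular language to those of finite-state diagonal models (Theorem 4.6).
3. We identify the sparsity patterns for which non-negative eigenvalues prevent a hybrid from solving parity. They are exactly the triangular ones, up to reordering (Proposition 4.7).

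## 2. Background

A model reads a word $x_1\dots x_n$ over a finite alphabet $\Sigma$. The input $u_t$ of a layer consists of the token $x_t$ and the outputs of all earlier layers at time $t$, so every skip connection is available. The *parameters* are the initial states and arbitrary vectors $\theta_t,\theta_{\tau,s}\in\mathbb R^D$, indexed by positions and by pairs of positions. They hold the weights and any positional encodings. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mu_m$ for the group of $m$-th roots of unity.

**Tame maps.** The nonlinearities must be restricted somehow, since applying $c\mapsto\cos(\pi c)$ to the number of ones gives parity. Fix any o-minimal expansion of the real field, and call a set or map *tame* if it is definable in it. We use two facts (van den Dries, 1998).

- **(T1)** Semialgebraic sets are tame. Tame sets are closed under Boolean operations, products and projections. Tame maps are closed under composition.
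- **(T2)** Every tame subset of $\mathbb R^k\times\mathbb R$ is a finite Boolean combination of tame sets that are preserved by increasing the last coordinate.

Fact (T2) follows from cell decomposition, because each cell is a graph, or a band between graphs, over a tame base.

There is such a structure containing $\exp$, $\log$ and the error function (Speissegger, 1999). Thus fixed-size networks built from ReLU, GELU, SiLU, sigmoid, softplus, softmax, products, thresholds and layer normalization are tame, jointly in their inputs and weights. So are rounding to a finite set and every function on a finite set. The dependence of the parameters on position is unrestricted, so sinusoidal encodings are allowed.

**S4D and summation layers.** A *summation layer* computes
$$
o_\tau=\sum_{s\le\tau}\phi(\theta_{\tau,s},q_\tau,u_s),\qquad y_\tau=\sigma(\theta_\tau,o_\tau,u_\tau),\qquad q_\tau=q(\theta_\tau,u_\tau),
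\tag{1}
$$
where $\phi,\sigma,q$ are tame and the query map $q$ has finite range.

S4D (Gu et al., 2022) is of this form, as is every input-independent linear recurrence. Suppose that $h_t=A_th_{t-1}+B_t\,b(\theta_t,u_t)$ and $y_t=\sigma(\theta_t,C_th_t,u_t)$, with $b$ tame. Then
$$
C_\tau h_\tau=C_\tau A_\tau\cdots A_1h_0+\sum_{s\le\tau}(C_\tau A_\tau\cdots A_{s+1}B_s)\,b(\theta_s,u_s).
$$
Put the first term into $\theta_\tau$, and put the bracketed matrix and $\theta_s$ into $\theta_{\tau,s}$. Their sizes depend only on the numbers of input and output channels. The matrices $A_t$ may therefore be arbitrary, and their dimension may grow with $n$.

Form (1) also covers causal convolutions of any length. It covers causal softmax attention whose queries take finitely many values before positional encoding, with exact keys, values and sums.

**Mamba and $m$-phase layers.** An *$m$-phase layer* has a state $h_t\in\mathbb C^N$ and computes
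$$
h_t=A(\theta_t,u_t)h_{t-1}+B(\theta_t,u_t),\qquad y_t=\sigma(\theta_t,h_t,u_t).
\tag{2}
$$
The matrix $A$ is lower triangular, and its diagonal entries factor as
$$
A_{jj}(\theta,u)=\lambda_j(\theta)\,\zeta_j(\theta,u)\,r_j(\theta,u),\qquad |\lambda_j|=1,\quad \zeta_j\in\mu_m,\quad r_j\ge0 .
$$
All these maps are tame. The input controls the modulus freely, but changes the phase only by an element of $\mu_m$.

Mamba (Gu and Dao, 2024) is a 1-phase layer. So is Mamba with an arbitrary input-independent rotation in each coordinate. Signed Mamba (Grazzi et al., 2025) is a 2-phase layer, as is every real triangular layer. A matrix-valued state is handled by stacking its columns.

**Hybrids.** An *$m$-phase hybrid* is a finite stack of summation layers and $m$-phase layers, in any order. Its prediction is a tame, finite-valued function of $\theta_n$, $x_n$ and the layer outputs at time $n$. Its *architecture* consists of the dimensions and tame maps in (1), (2) and the prediction. The architecture is fixed, while the parameters may depend on $n$.

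## 3. Related Work

**Parity at finite precision.** Sarrof et al. (2024) ruled out parity for non-negative diagonal SSMs and, separately, for time-invariant diagonal SSMs with rational angles. Grazzi et al. (2025) extended the first result to non-diagonal transitions. Khavari et al. (2025) treated stacks containing both diagonal types, and theirs is the theorem we strengthen. Petty et al. (2026) showed that non-diagonal recurrences with non-negative eigenvalues can recognize some periodic languages. Our counterexamples are related to that observation.

**Which languages SSMs recognize.** Merrill et al. (2024) placed common SSMs in $\mathsf{TC}^0$, a class that contains parity. Alsmann et al. (2026) proved that mixtures of time-invariant and non-negative diagonal layers recognize every regular language in $\mathsf{AC}^0$. Theorem 4.6 gives the converse in exact arithmetic. For floating-point diagonal SSMs, Nowak et al. (2026) showed that non-negative gates give aperiodic monoids and signed gates give only 2-groups. Karuvally et al. (2025) realized solvable automata with input-dependent complex gates. Shakerinava et al. (2026) determined the depth such models need to track a group at finite precision. The constructive half of Theorem 4.6 follows these works. The impossibility half is our contribution.

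**Origins of the method.** The closest argument we know is that of Li et al. (2027), who classify the regular languages of fixed-precision rotary Transformers. They combine weak limits with the fact that monotone bijections of finite chains preserve rank. Our quantile step plays the same role, without finite states or stationarity. Recursions indexed by negative time come from the study of Tsirelson's equation (Yor, 1992; Akahori et al., 2008). Proving independence one extension at a time follows Furstenberg (1967). Our compactification is a space of types in the sense of model theory. Absorbing input-independent rotations into positional factors is standard (for example, Sun et al., 2023).

## 4. Theory

We first recall the earlier theorem. We then rewrite a hybrid as a cascade of monotone and cyclic coordinates, and show that such cascades fail on random inputs. The main theorems follow from these two steps.

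### 4.1 Hybrids at Finite Precision

Parity is the task of computing $x_1+\dots+x_n \bmod 2$ for a bit string.

**Theorem 4.1** (Khavari et al., 2025, Theorem 4.4). *At finite precision, no stack of non-negative diagonal Mamba layers and S4D layers with angles in $2\pi\mathbb Q$ solves parity at all lengths, whatever its skip connections and initial states.*

The condition on angles is used in their proof. That proof evaluates the unrolled recurrence and then appeals to rounding. We read finite precision in the same way: the state is rounded to a finite set before the decoder sees it. Such a decoder is tame, so these models are 1-phase hybrids.

### 4.2 Hybrids Are Cascades

From now until Section 4.4, and in Appendix A, we number positions from the end. A word of length $n$ is $x_{-n+1}\dots x_0$. A function of infinitely many variables is *finitely tame* if it is a tame function of finitely many of them.

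**Definition 4.2.** An *$m$-cascade* has a countable well-ordered set $I$ of coordinates. Each is *real*, with $Z_i=\mathbb R$, or *cyclic*, with $Z_i=\mu_m$. Its configurations are the points $(\theta,z)$ of $E=\mathbb R^{\mathbb N}\times\prod_{i\in I}Z_i$.

For each $t\le0$ and $a\in\Sigma$, an update $T_{t,a}:E\to E$ fixes $\theta$ and replaces each $z_i$ by a finitely tame function $F_{i,t,a}(\theta,z_{\le i})$. We require that:

- for real $i$, the function $F_{i,t,a}$ is non-decreasing in $z_i$;
- for cyclic $i$, it equals $c_{i,t,a}(\theta,z_{<i})\,z_i$, where $c_{i,t,a}$ takes values in $\mu_m$.

There is also a finitely tame, finite-valued map $\mathrm{out}$ on $E$. From a starting configuration $e_{-n}$, the cascade computes $e_t=T_{t,x_t}e_{t-1}$ and returns $\mathrm{out}(e_0)$.

Allowing infinitely many coordinates lets one cascade represent input-independent layers of every state size.

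**Lemma 4.3.** *For every $m$-phase hybrid architecture there is an $m$-cascade with the following property. For every $n$ and every choice of parameters, some starting configuration reproduces the hybrid's prediction on all words of length $n$.*

*Proof.* Let $\theta$ list all $\theta_t$ and $\theta_{\tau,s}$ with non-positive indices, together with the numbers $\Lambda_t$ defined below. The first coordinate is real and is overwritten by the current token.

We append coordinates layer by layer. We maintain that the outputs at time $t$ of the layers treated so far are finitely tame functions of $\theta$ and the existing coordinates at time $t$. These functions may depend on $t$, but not on $n$. After composing with the update, the next layer's input $u_t$ is a finitely tame function of $\theta$, $x_t$ and the existing coordinates at time $t-1$.

For a summation layer, add one real coordinate for each $\tau\le0$, each query value $q$, and each real component of $\phi$. Order them in a sequence. Each starts at zero, is increased by that component of $\phi(\theta_{\tau,t},q,u_t)$ at each time $t\le\tau$, and is unchanged afterwards. The update is a translation by a function of earlier coordinates, so it is non-decreasing. At time $\tau$, the query $q_\tau$ and the finitely many coordinates indexed by $\tau$ determine $o_\tau$.

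For an $m$-phase layer, treat $j=1,\dots,N$ in order. By triangularity,
$$
h_{t,j}=\lambda_t\zeta_tr_t\,h_{t-1,j}+b_t,
$$
where $\lambda_t,\zeta_t,r_t$ are the factors of $A_{jj}(\theta_t,u_t)$, and $b_t$ is a tame function of $\theta_t$, $u_t$ and the $h_{t-1,k}$ with $k<j$. Put
$$
\Lambda_t=\prod_{-n<s\le t}\lambda_s,\qquad \gamma_t=\prod_{-n<s\le t}\zeta_s,\qquad w_t=\overline{\Lambda_t\gamma_t}\;h_{t,j}.
$$
The numbers $\Lambda_t$ do not depend on the input, so they can be stored in $\theta$. We have
$$
\gamma_t=\zeta_t\gamma_{t-1},\qquad w_t=r_tw_{t-1}+\overline{\Lambda_t\zeta_t\gamma_{t-1}}\;b_t .
$$
Append $\gamma$ as a cyclic coordinate, then $\operatorname{Re}w$ and $\operatorname{Im}w$ as real coordinates. The last two updates are non-decreasing because $r_t\ge0$. The formula $h_{t,j}=\Lambda_t\gamma_tw_t$ recovers the state.

After the last layer, the prediction is a finitely tame function of $e_0$. ∎

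### 4.3 A Failure Mode on Random Inputs

Call a finite group $G$ *$m$-free* if the only homomorphism $G\to\mu_m$ is trivial. Every finite group is 1-free. The cyclic group $\mathbb Z_k$ is $m$-free exactly when $\gcd(k,m)=1$.

**Lemma 4.4.** *Let $G$ be $m$-free, and fix an $m$-cascade with inputs and outputs in $G$. For each $n$, run it from an arbitrary starting configuration on $n$ independent uniform elements of $G$. The probability that it returns their product tends to $1/|G|$.*

The proof is in Appendix A. We pass to a limit in which the cascade has been running since time $-\infty$. The conditional law of the running product, given the history of the cascade, is then a vector that is multiplied by each new input. We show by induction on the coordinates that every such vector is fixed by $G$. A monotone coordinate can be replaced by a quantile level that is independent of the input. A cyclic coordinate can be removed by taking an $m$-th tensor power.

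### 4.4 What Can S4D and Mamba Solve Together?

**Theorem 4.5.** *Let $G$ be an $m$-free finite group, and fix an $m$-phase hybrid architecture with inputs and predictions in $G$. For independent uniform $x_1,\dots,x_n\in G$,*
$$
\lim_{n\to\infty}\ \sup_{\text{parameters}}\ \Pr[\text{prediction}=x_1x_2\cdots x_n]=\frac1{|G|}.
$$
*In particular, the best accuracy on parity tends to $1/2$ for every odd $m$, and hence for every stack of S4D and Mamba layers.*

*Proof.* For each $n$, choose parameters within $1/n$ of the supremum. Apply Lemmas 4.3 and 4.4. ∎

The case $m=1$, $G=\mathbb Z_2$ implies Theorem 4.1. It also shows that a model cannot be fitted to parity even at one sufficiently large length. Moreover, placing input dependence and negative eigenvalues in the same layer is not enough. The transition $A(u)=-r(u)$ with $r>0$ has both properties and is still 1-phase.

We next classify all regular languages. Let $\eta$ be the syntactic morphism of a regular language $L\subseteq\Sigma^*$. Thus $\eta(w)=\eta(w')$ exactly when $\alpha w\beta\in L\Leftrightarrow\alpha w'\beta\in L$ for all words $\alpha,\beta$. A *group in* a subset of the syntactic monoid is a subsemigroup that lies in that subset and is a group.

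**Theorem 4.6.** *For $m\ge1$ and a regular language $L$, the following are equivalent.*

1. *Some $m$-phase hybrid architecture decides $L$ on $\Sigma^n$ for all sufficiently large $n$, with parameters that may depend on $n$.*
2. *For every $\ell\ge1$, every group in $\eta(\Sigma^\ell)$ is solvable and has order dividing a power of $m$.*
3. *A single model with finitely many reachable states and no positional encoding decides $L$ at all lengths $n\ge1$. It consists of one S4D layer followed by diagonal layers whose transition entries lie in $\{0\}\cup\mu_m$.*

The proof is in Appendix B.

For $m=1$, condition 2 says that no $\eta(\Sigma^\ell)$ contains a nontrivial group. Barrington et al. (1992) proved that this holds exactly when $L\in\mathsf{AC}^0$. So the regular languages of S4D–Mamba hybrids are exactly those in $\mathsf{AC}^0$. As in Theorem 4.1, Mamba here means a layer with arbitrary non-negative diagonal gates, including $0$ and $1$.

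For $m=2$, only 2-groups are allowed. Hence no combination of S4D and signed Mamba decides whether the number of ones is divisible by 3, although S4D alone computes the length modulo 3.

### 4.5 Is Triangularity Necessary?

Let $P$ be a loopless directed graph on $\{1,\dots,N\}$. A *non-negative $P$-layer* is a recurrence (2) with tame maps and the following two conditions in place of the $m$-phase conditions. Every transition matrix has only non-negative real eigenvalues. An off-diagonal entry $A_{jk}$ may be nonzero only if $k\to j$ is an edge of $P$.

**Proposition 4.7.** *Some stack of S4D layers and non-negative $P$-layers solves parity if and only if $P$ has a directed cycle. In that case two layers with finitely many reachable states suffice. Parity is also solved, with finitely many reachable states, by one S4D layer followed by two layers with symmetric positive semi-definite transitions.*

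So outside the triangular case, input dependence and negative eigenvalues *can* be supplied by different layers. One might hope to restore Theorem 4.5 by constraining the eigenvalues of all products of transitions. This also fails.

**Proposition 4.8.** *There is a group of $4\times4$ integer matrices, all with positive real eigenvalues, with the following property. For every $n$, one layer with position-dependent transitions from this group and a linear threshold read-out computes the parity of $n$ bits.*

Both proofs are in Appendix C.

## 5. Conclusion, Limitations, and Future Directions

For hybrids whose input-dependent transitions are triangular, the phases that the input controls determine the recognizable regular languages. Input-independent layers of any state size, together with any positional encoding, contribute no more than a clock modulo a fixed integer. Our model includes matrix-valued states and layer normalization, which Khavari et al. (2025) left aside. It also includes dropout, since input-independent masks can be placed in $\theta_t$ and Theorem 4.5 is uniform in the parameters. A natural next step is to classify input-dependent phases drawn from an infinite subgroup of the circle.

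**Limitations.** The proof uses compactness and gives no rate of convergence. Depth, channel width, decoder size and the state size of the input-dependent layers are fixed, and the prediction is read at the last input position. Rounding is covered when a state is read. Rounding fed back into a complex or dense recurrence defines a different, nonlinear system, which we do not treat. Finally, the queries in (1) must have finite range. If $q$ could be the number of ones, then $\sum_{s\le n}\mathbf 1[q=s]\,(s\bmod2)$ would be the parity.

## Appendix A. Proof of Lemma 4.4

### A.1 A Compact Space of Configurations

Parameters may diverge with $n$, and the updates may be discontinuous. We therefore describe a configuration by its answers to countably many yes/no questions.

A *test* is a subset of $E$ with a finitely tame indicator. For an initial segment $J\subseteq I$, a *$J$-test* is a test that depends only on $\theta$ and the coordinates in $J$. We write ${<}i$ and ${\le}i$ for the two initial segments determined by $i$.

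For real $i$, an *$i$-upper test* is a $({\le}i)$-test that is preserved by increasing $z_i$. Given two such tests, let $[B\subseteq B']_i$ be the set of configurations for which membership in $B$ implies membership in $B'$, whatever real value is substituted for $z_i$. By (T1), this is a $({<}i)$-test.

There is a countable Boolean algebra $\mathcal B$ of tests with the following properties.

- **(B1)** It contains the level sets of $\mathrm{out}$, of each cyclic coordinate, and of each $c_{i,t,a}$.
- **(B2)** It is closed under preimages by every $T_{t,a}$.
- **(B3)** It is closed under substituting a constant in $\mu_m$ for a cyclic coordinate.
- **(B4)** For real $i$, each $({\le}i)$-test in $\mathcal B$ is a Boolean combination of $i$-upper tests in $\mathcal B$. Also, $[B\subseteq B']_i\in\mathcal B$ for all $i$-upper $B,B'\in\mathcal B$.

To construct it, start from (B1) and repeatedly add the tests demanded by Boolean closure and (B2)–(B4), using (T2) for (B4). Each round adds countably many tests. Take the union of the rounds.

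Let $X\subseteq\{0,1\}^{\mathcal B}$ be the closure of the set of answer vectors $(\mathbf 1[e\in B])_{B\in\mathcal B}$, for $e\in E$. It is compact and metrizable. Any finitely many entries of $p\in X$ agree with an actual configuration. Hence $p$ respects Boolean operations and inclusions between tests. Write $p|_J$ for its entries at $J$-tests.

The formula $(T_{t,a}p)(B)=p(T_{t,a}^{-1}B)$ extends each update to a continuous map $X\to X$. Preimages of $J$-tests are $J$-tests, so $(T_{t,a}p)|_J$ is a continuous function of $p|_J$. Updates fix $\theta$, so they fix $p|_\emptyset$. By (B1), the map $\mathrm{out}$, the cyclic coordinates and the multipliers $c_{i,t,a}$ extend continuously to $X$.

**Cyclic coordinates.** By continuity,
$$
z_i(T_{t,a}p)=c_{i,t,a}(p)\,z_i(p),
\tag{3}
$$
where $c_{i,t,a}(p)$ depends only on $p|_{<i}$. Moreover, $p|_{\le i}$ is a continuous function of $p|_{<i}$ and $z_i(p)$. Indeed, the answer to a $({\le}i)$-test equals the answer to the $({<}i)$-test obtained by substituting $z_i(p)$, which belongs to $\mathcal B$ by (B3).

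**Real coordinates.** Enumerate the $i$-upper tests in $\mathcal B$ as $B_1,B_2,\dots$, and define the continuous function
$$
\kappa_i(p)=\sum_{k\ge1}3^{-k}p(B_k)\in[0,1].
$$
By (B4), $\kappa_i(p)$ and $p|_{\le i}$ are Borel functions of each other. We claim that
$$
p|_{<i}=p'|_{<i}\ \text{ and }\ \kappa_i(p)\le\kappa_i(p')\quad\Longrightarrow\quad\kappa_i(T_{t,a}p)\le\kappa_i(T_{t,a}p').
\tag{4}
$$

Suppose that $i$-upper tests $B,B'\in\mathcal B$ satisfied $p(B\setminus B')=1$ and $p'(B'\setminus B)=1$. The set $B\setminus B'$ is disjoint from $[B\subseteq B']_i$. The set $B'\setminus B$ is contained in $[B\subseteq B']_i$, because upward closed subsets of $\mathbb R$ are nested. So $p$ and $p'$ would disagree on a $({<}i)$-test, which is excluded.

Their answers to the $i$-upper tests are therefore comparable entry by entry. Since $\kappa_i(p)\le\kappa_i(p')$, we get $p(B_k)\le p'(B_k)$ for all $k$. By Definition 4.2, each $T_{t,a}^{-1}B_k$ is again $i$-upper. This proves (4).

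### A.2 A Run with an Infinite Past

In the run of length $n$, for $-n<t\le0$, let $p_t\in X$ be the answer vector of $e_t$, and let $\pi_t=x_{-n+1}\cdots x_t$. For $t\le-n$, give $(x_t,\pi_t,p_t)$ any fixed value. This defines a probability law on the compact metrizable space $(G\times G\times X)^{\mathbb Z_{\le0}}$.

Take any subsequence along which the success probability converges, say to $\rho$. It suffices to show that $\rho=1/|G|$. Pass to a further subsequence along which the laws converge weakly, and work under the limit law. Let $\mathcal G_t$ be generated by all variables with index at most $t$. All $\sigma$-algebras are taken modulo null sets. Then:

- **(L1)** $p_t=T_{t,x_t}p_{t-1}$ and $\pi_t=\pi_{t-1}x_t$ almost surely.
- **(L2)** $x_t$ is uniform and independent of $\mathcal G_{t-1}$.
- **(L3)** $\Pr[\mathrm{out}(p_0)=\pi_0]=\rho$.

For fixed $t$, the first two statements hold in every sufficiently long run. Statement (L1) passes to the limit because it defines a closed set. Statement (L2) passes by testing against continuous functions. The event in (L3) is both open and closed.

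For an initial segment $J$, put $\mathcal F^J_t=\sigma(x_s,\,p_s|_J:s\le t)$. For $s\le t$, the algebra $\mathcal F^J_t$ is generated by $\mathcal F^J_s$ and $x_{s+1},\dots,x_t$. These letters are independent of $\mathcal G_s$. Hence
$$
\mathbb E[Y\mid\mathcal F^J_t]=\mathbb E[Y\mid\mathcal F^J_s]\qquad\text{for every bounded $\mathcal G_s$-measurable }Y.
\tag{5}
$$

Let $G$ act linearly on the right of a finite-dimensional complex vector space $V$. Equation (5) gives the following rule.

**Projection rule.** Suppose that $Y_t\in V$ is bounded and $\mathcal G_t$-measurable, and that $Y_t=d_t\,Y_{t-1}x_t$ for bounded $\mathcal F^J_t$-measurable scalars $d_t$. Then $\mathbb E[Y_t\mid\mathcal F^J_t]$ satisfies the same recursion.

### A.3 Induction on the Coordinates

A *$J$-tracker* is a sequence $(v_t)_{t\le0}$ of bounded random vectors in some such $V$, where $v_t$ is $\mathcal F^J_t$-measurable and $v_t=v_{t-1}x_t$ almost surely.

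**Claim.** *For every initial segment $J$ and every $J$-tracker, $v_0$ is almost surely fixed by $G$.*

We use transfinite induction on $J$, for all representations $V$ at once.

**Case 1: $J$ is empty.** The variable $\xi=p_t|_\emptyset$ does not depend on $t$. Let $\Pi=|G|^{-1}\sum_g g$ be the projection onto the fixed vectors. It commutes with the action, so $w_t=v_t-v_t\Pi$ is a tracker with $w_t\Pi=0$. By (L2),
$$
\mathbb E[w_t\mid\xi]=\mathbb E[w_{t-1}\Pi\mid\xi]=0 .
$$
The letters after time $t$ are independent of $(\xi,w_t)$, so
$$
\mathbb E[w_0\mid\xi,x_{t+1},\dots,x_0]=\mathbb E[w_t\mid\xi]\,x_{t+1}\cdots x_0=0 .
$$
As $t\to-\infty$, the conditioning algebras increase to $\mathcal F^\emptyset_0$. Martingale convergence gives $w_0=0$.

**Case 2: $J$ is nonempty and has no largest element.** Since $J$ is countable, it is the union of an increasing sequence of proper initial segments $J_k$. Each test involves finitely many coordinates, so the algebras $\mathcal F^{J_k}_0$ increase to $\mathcal F^J_0$.

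By the projection rule, $\mathbb E[v_t\mid\mathcal F^{J_k}_t]$ is a $J_k$-tracker. By induction, its value at time $0$ is fixed by $G$. These values converge almost surely to $v_0$.

**Case 3: the largest element $i$ of $J$ is cyclic.** Write $\gamma_t=z_i(p_t)$. By (3), $\gamma_t=c_t\gamma_{t-1}$, where $c_t\in\mu_m$ is $\mathcal F^{<i}_t$-measurable. Fix $k\in\{0,\dots,m-1\}$ and put
$$
w_t=\mathbb E[\gamma_t^kv_t\mid\mathcal F^{<i}_t].
$$
The projection rule gives $w_t=c_t^k\,w_{t-1}x_t$. Since $c_t^m=1$, the tensor power $w_t^{\otimes m}$ is a $({<}i)$-tracker in $V^{\otimes m}$. By induction, almost surely $(w_0g)^{\otimes m}=w_0^{\otimes m}$ for all $g$.

Where $w_0\ne0$, this forces $w_0g=\chi(g)w_0$ with $\chi(g)\in\mu_m$. The map $\chi$ is a homomorphism, so it is trivial because $G$ is $m$-free. Thus $w_0$ is fixed by $G$.

The powers $\gamma_0^k$ span all functions of $\gamma_0$. Therefore, for every $g\in G$ and $\zeta\in\mu_m$,
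$$
\mathbb E\big[\mathbf 1[\gamma_0=\zeta]\,(v_0g-v_0)\;\big|\;\mathcal F^{<i}_0\big]=0 .
$$
Since $\gamma_{t-1}=\gamma_t/c_t$, the algebra $\mathcal F^J_0$ is generated by $\mathcal F^{<i}_0$ and $\gamma_0$. So $v_0g-v_0$ integrates to zero over every event in $\mathcal F^J_0$. Being $\mathcal F^J_0$-measurable, it vanishes.

**Case 4: the largest element $i$ of $J$ is real.** Put $\omega=(x_t,p_t|_{<i})_{t\le0}$ and $k_t=\kappa_i(p_t)$. Then $\mathcal F^J_t=\sigma(\omega_{\le t},k_{\le t})$. We can therefore write $v_t=\Phi_t(\omega_{\le t},k_{\le t})$ with $\Phi_t$ bounded and Borel.

Define
$$
f_t(\omega,k)=\max\Big(\{0\}\cup\big\{\kappa_i(T_{t,x_t}p):\ p\in X,\ p|_{<i}=p_{t-1}|_{<i},\ \kappa_i(p)\le k\big\}\Big).
$$
This function is non-decreasing in $k$. By compactness of $X$, it is upper semicontinuous in $(\omega,k)$, and hence Borel. By (4) and (L1),
$$
k_t=f_t(\omega,k_{t-1})\quad\text{almost surely.}
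\tag{6}
$$

For $u\in(0,1)$, let $Q_t(\omega,u)$ be the $u$-quantile of the regular conditional law of $k_t$ given $\omega$. It is jointly Borel. By (5), we may choose it to depend on $\omega$ only through $\omega_{\le t}$.

For almost every $\omega$, the function $u\mapsto f_t(\omega,Q_{t-1}(\omega,u))$ is non-decreasing. By (6), it carries Lebesgue measure to the conditional law of $k_t$. A non-decreasing function on $(0,1)$ agrees almost everywhere with the quantile function of its law. So, for $U$ uniform and independent of $\omega$,
$$
Q_t(\omega,U)=f_t\big(\omega,Q_{t-1}(\omega,U)\big)\quad\text{almost surely.}
\tag{7}
$$

For each $s$, the pairs $(\omega,k_s)$ and $(\omega,Q_s(\omega,U))$ have the same law. By (6) and (7), the later terms arise from them by the same recursion. Since $s$ is arbitrary,
$$
\big(\omega,(k_t)_{t\le0}\big)\quad\text{and}\quad\big(\omega,(Q_t(\omega,U))_{t\le0}\big)\quad\text{have the same law.}
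\tag{8}
$$

By (8) and Fubini's theorem, for almost every fixed $u$ the sequence
$$
v^u_t=\Phi_t\big(\omega_{\le t},(Q_s(\omega,u))_{s\le t}\big)
$$
satisfies $v^u_t=v^u_{t-1}x_t$ almost surely for all $t$. Each $v^u_t$ depends only on $\omega_{\le t}$, so this is a $({<}i)$-tracker. By induction, $v^u_0$ is almost surely fixed by $G$. Applying Fubini's theorem and (8) again shows that $v_0$ is too. This proves the claim.

### A.4 Completing the Proof

Let $V=\mathbb C^G$, with basis $(\delta_h)_{h\in G}$ and action $\delta_hg=\delta_{hg}$. By (L1) and the projection rule, $v_t=\mathbb E[\delta_{\pi_t}\mid\mathcal F^I_t]$ is an $I$-tracker. By the claim, $v_0$ is a probability vector fixed by $G$, so it is uniform.

Thus $\pi_0$ is uniform and independent of $p_0$. By (L3), $\rho=1/|G|$. ∎

## Appendix B. Proof of Theorem 4.6

Call a finite group *admissible* if it is solvable and its order divides a power of $m$. Admissibility passes to subgroups, quotients and extensions.

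**3 implies 1.** The model in condition 3 uses its position-wise maps on only finitely many arguments. These maps can therefore be taken to be tame, and the model is an $m$-phase hybrid.

**1 implies 2.** Suppose that some $\eta(\Sigma^\ell)$ contains a non-admissible group. Choose one, $G$, of least order. Then $|G|>1$. Also $G$ is $m$-free, since a nontrivial homomorphism to $\mu_m$ would have admissible kernel and admissible image.

For each $g\in G$, choose $w_g\in\Sigma^\ell$ with $\eta(w_g)=g$. Whether $\alpha w_{g_1}\cdots w_{g_n}\beta$ belongs to $L$ depends only on $\alpha$, $\beta$ and the product $g_1\cdots g_n$. By the definition of $\eta$, there is a finite list of pairs $(\alpha,\beta)$ whose membership answers together determine that product.

Take the cascade that Lemma 4.3 gives for the hybrid. For each pair $(\alpha,\beta)$, define a cascade over the alphabet $G$ on the same coordinates:

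- Its update at time $t$ on the letter $g$ is the composition of the $\ell$ old updates that read $w_g$ at times $\ell(t-1)-|\beta|+1,\dots,\ell t-|\beta|$.
- Its output map applies the last $|\beta|$ old updates, reading $\beta$, and then the old output map.

Composition preserves finite tameness, dependence only on $z_{\le i}$, monotonicity in real coordinates, and the multiplicative form in cyclic coordinates. So this is an $m$-cascade.

For a run of length $n$, use the hybrid's parameters for length $|\alpha|+\ell n+|\beta|$, and start from the configuration reached after $\alpha$. For large $n$, the new cascade decides whether $\alpha w_{g_1}\cdots w_{g_n}\beta\in L$.

Run these finitely many cascades side by side, with disjoint parameters and concatenated coordinate orders. The result is an $m$-cascade that returns $g_1\cdots g_n$ on every input, for all large $n$. This contradicts Lemma 4.4.

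**2 implies 3.** The subsets of the syntactic monoid form a finite monoid. So there is $\ell\ge2$ such that $S=\eta(\Sigma^\ell)$ satisfies $SS=S$. Then $M=S\cup\{1\}$ is a monoid. Every nontrivial group in $M$ lies in $S$, and is therefore admissible.

We use the theorem of Krohn and Rhodes (1965) in the following form. The running product of a sequence of elements of a finite monoid $M$ is a function of the state of a finite chain of automata. Each automaton receives an instruction determined by the current element and the previous states of the earlier automata. Each is of one of two kinds:

- a flip-flop, whose instructions keep, set or clear a bit;
- a simple quotient of a group in $M$, whose instructions multiply the state by a group element.

Here the simple groups are cyclic of prime order $p$ dividing $m$. Both kinds of automata are therefore scalar recurrences $h\mapsto ah+b$. A flip-flop uses $(a,b)\in\{(1,0),(0,1),(0,0)\}$. A cyclic group uses $a\in\mu_p\subseteq\mu_m$ and $b=0$.

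Number the positions $1,\dots,n$, cut the word into blocks of length $\ell$, and stack the following layers.

1. The S4D layer $h_t=e^{2\pi i/\ell}h_{t-1}$, with $h_0=1$, provides $t\bmod\ell$.
2. A diagonal layer with $\ell$ coordinates overwrites coordinate $t\bmod\ell$ by $x_t$ and keeps the others. It stores the current block.
3. Each automaton of the chain gets two scalar layers. The first holds its state. It executes an instruction when $\ell\mid t$ and is idle otherwise. The second copies the first when $\ell\nmid t$ and is idle when $\ell\mid t$.

At the end of a block, the stored letters determine its image in $M$. The copying layers hold the previous states of the earlier automata. So each instruction is a function of the layer's input.

The prediction multiplies the product of the completed blocks by the image of the unfinished block, and tests membership in $\eta(L)$. All transition entries after the first layer lie in $\{0\}\cup\mu_m$, and only finitely many states occur. ∎

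## Appendix C. Non-Triangular Recurrences

*Proof of Proposition 4.7.* If $P$ has no directed cycle, a topological ordering makes all transition matrices lower triangular. Their diagonal entries are their eigenvalues, so the layers are 1-phase. Theorem 4.5 applies.

Suppose instead that $P$ has a cycle $j_0\to j_1\to\dots\to j_{k-1}\to j_0$ with $k\ge2$. Read the indices modulo $k$, and let an S4D layer provide $t\bmod k$. With $\delta_j$ the standard basis vectors, take in the second layer
$$
h_0=\delta_{j_0},\qquad B=0,\qquad A_t=(-1)^{x_t}\,\delta_{j_t}\delta_{j_{t-1}}^{\top}.
$$
Each $A_t$ respects $P$ and is nilpotent, so its eigenvalues are zero. The state $h_t=(-1)^{x_1+\dots+x_t}\delta_{j_t}$ shows the parity.

The last statement uses the classical fact that products of several positive semi-definite matrices can have negative eigenvalues (see Ballantine, 1968). Let
$$
v_0=(1,0)^\top,\quad v_1=(1,1)^\top,\quad v_2=(0,1)^\top,\quad v_3=(-1,1)^\top,\quad v_4=-v_0 .
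$$
For $j=1,\dots,4$ we have $v_j^\top v_{j-1}=1$, so $v_jv_j^\top$ maps $v_{j-1}$ to $v_j$.

Use an S4D clock modulo 8. A diagonal layer with entries in $\{0,1\}$, initially zero, stores the last eight bits. Cut the input into blocks of four. The third layer starts at $v_0$. At step $j$ of a block, it applies $v_jv_j^\top$ if the preceding block has odd parity, and the identity otherwise.

Its state is then $\varepsilon v_j$ or $\varepsilon v_0$ respectively, where the sign $\varepsilon$ records the parity of everything before the preceding block. The decoder knows which case holds and recovers $\varepsilon$. The remaining bits are in the second layer. ∎

*Proof of Proposition 4.8.* Let $\Gamma$ be the group of matrices $g=\begin{pmatrix}a&b\\c&d\end{pmatrix}\in\mathrm{SL}_2(\mathbb Z)$ that are congruent to the identity modulo 2. Since $ad=1+bc\equiv1\pmod4$, the trace is $2$ modulo $4$. Its absolute value is at least 2, so $g$ has real eigenvalues $\lambda^{\pm1}$. The matrices $g\otimes g$ form a group, and their eigenvalues $\lambda^2,1,1,\lambda^{-2}$ are positive.

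On the real projective line, let $O=\{[y]:|y_1|>|y_2|\}$ and $W_n=\{[y]:|y_1|<|y_2|\}$. We choose $g_n,\dots,g_1\in\Gamma$ and nonempty open sets $W_n\supseteq\dots\supseteq W_0$ by backward induction.

Given $W_t$, pick an integer vector $v$ with $[v]\in W_t$, and put $v^\perp=(-v_2,v_1)^\top$. The matrices $\mathrm{Id}\pm2k\,v(v^\perp)^\top$ lie in $\Gamma$ and are inverse to each other. As $k\to\infty$, both converge to the constant map $[v]$ uniformly on the closure of $O$, which does not contain $[v]$. For large $k$ we obtain $g_t\in\Gamma$ with $g_t^{\pm1}O\subseteq W_t$. Set $W_{t-1}=g_t^{-1}O$.

Start from a vector $y$ with $[y]\in W_0$. At time $t$, apply $g_t$ if $x_t=1$ and the identity otherwise. We have
$$
W_{t-1}\subseteq W_t,\qquad g_tW_{t-1}=O,\qquad g_tO\subseteq W_t .
$$
By induction, the direction at time $t$ lies in $W_t$ if the parity is even, and in $O$ if it is odd.

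The layer with state $y\otimes y$ follows this computation using the transitions $g_t\otimes g_t$ and the identity. The sign of $y_1^2-y_2^2$, a linear function of that state, gives the parity. ∎
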